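# How Many Data Sites Does a Certified Shallow ReLU Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Winckelman and Foucart bound the uniform error of a regression model by its approximation, training, and measurement errors, multiplied by a stability constant $\eta$. In one variable, they obtain $\eta=3$ for shallow ReLU networks with movable breakpoints and about as many parameters as data sites. We show that this efficiency is lost in every dimension $d\ge2$.

Consider a class of shallow ReLU networks on the cube, with free outer weights and arbitrary constraints on the hyperplanes, that approximates every 1-Lipschitz function uniformly within $\varepsilon$. Up to powers of $\eta$ and $\log(1/\varepsilon)$, it needs $\varepsilon^{-(2d-1)}$ data sites, wherever they are placed. If every hyperplane can be moved, however slightly, it needs $\varepsilon^{-d^2}$. Grid interpolation needs only $\varepsilon^{-d}$. The exponent $d^2$ remains necessary for mean-square approximation, where we show that it is attained. In contrast, an explicit lattice of frozen hyperplanes achieves $\eta\le2$ with exponent $2d$ for mean-square approximation and $3d$ for uniform approximation.

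**Keywords:** unisolvence, optimal recovery, norming sets, hyperplane arrangements, lower bounds

## 1 Introduction

What does it cost, in data, to certify that a ReLU network is accurate at every input? We study this question for networks with one hidden layer.

Given sites $x_1,\dots,x_m\in\mathcal X$ and a class $\Sigma\subset C(\mathcal X)$, define

$$\eta:=\sup_{S\ne Z\in\Sigma}\frac{\|S-Z\|_\infty}{\max_i|S(x_i)-Z(x_i)|}.$$

Winckelman and Foucart (2026) show that all $f\in C(\mathcal X)$, $S\in\Sigma$, and $y\in\mathbb R^m$ satisfy

$$\|f-S\|_\infty\le(1+\eta)\inf_{Z\in\Sigma}\|f-Z\|_\infty+\eta\Big(\max_i|y_i-S(x_i)|+\max_i|y_i-f(x_i)|\Big),\tag{1}$$

and that no bound of this form has a constant below $\eta$. On an interval, they confine each breakpoint to a gap between sites, leave the outer weights free, and obtain $\eta=3$ on a uniform grid. They ask for a multivariate counterpart, hoping that a nonlinear class will approximate better than vector spaces do.

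The direct counterpart constrains the hyperplanes along which the neurons bend and again leaves the outer weights free. We prove that every such design is polynomially worse than multilinear interpolation on a grid, which has $\eta=1$ and reaches accuracy $\varepsilon$ on Lipschitz functions with $O(\varepsilon^{-d})$ sites.

Suppose that we require $\eta\le2$ and accuracy $\varepsilon$ for all 1-Lipschitz functions on the cube. The table shows what we prove about the best exponent $\alpha$ in $m\approx\varepsilon^{-\alpha}$, for $d\ge2$. Stability is measured in the uniform norm in both columns.

| Hyperplanes | Mean-square accuracy | Uniform accuracy |
|---|---|---|
| may be frozen | $2d-2+\frac2{d+1}\le\alpha\le2d$ | $2d-1\le\alpha\le3d$ |
| must be movable | $\alpha=d^2$ | $d^2\le\alpha\le d^2+\frac d2$ |

Thus, allowing arbitrarily small movements changes the exponent from linear in $d$ to quadratic. The lower bounds come from two facts. An accurate network must have about $\varepsilon^{-d}$ well-separated hyperplanes. Such hyperplanes can then be combined into a narrow peak, at many different locations, and each peak needs a site nearby.

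## 2 Relation to Other Work

The constant $\eta$ is an instance of the inverse stability constant of Cohen et al. (2022), who prove a bound similar to (1). They also pass to tangent vectors to show that $m$ is at least the number of parameters. We use tangent vectors too, but obtain the $d$-th power of that number. For vector spaces, bounding $\eta$ is the problem of discretizing the uniform norm, surveyed by Dai et al. (2026).

Xia and Xu (2025) show that no finite set of sites identifies all shallow ReLU networks. Berner et al. (2023) prove sampling lower bounds for networks with bounded weights. In both works the class is given in advance. Here, the designer chooses the hyperplanes and the sites together, precisely to exclude bad examples.

On the positive side, Grohs and Trödler (2026) obtain finite $\eta$ from $2P+1$ generic sites for compact families of regular tanh networks with $P$ parameters, without quantifying $\eta$. The closest work on prescribed hyperplanes is Liu et al. (2026). They discretize the $L^2$ norm of localized $\mathrm{ReLU}^k$ networks, using a number of sites proportional to the width when $k>(d-1)/2$. We know of no earlier lower bound for the uniform norm that is superlinear in the width and applies to every accurate choice of hyperplanes.

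Width itself is not the obstacle, since $O(\varepsilon^{-d})$ neurons approximate any Lipschitz function uniformly (Yang and Zhou, 2023). The mean-square rate for prescribed hyperplanes is also known (Petrushev, 1998; Liu et al., 2025). We rederive it, up to logarithms, for the lattice that we need.

Several tools are borrowed. Our test functions are localized ridgelets (Candès, 1999). Projecting $n$ atoms onto a line with distortion $O(n^2)$ comes from work on sliced Wasserstein distances (Carrière et al., 2017; Doss et al., 2023). The pair count in Lemma 6 follows Córdoba (1977). Cancelling neurons in small groups that few inputs separate is an idea of Matoušek (1996), who used it for upper bounds.

## 3 Arrangements and the Main Results

Throughout, $d\ge2$ and $\mathcal X=[-1,1]^d$. We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|_q$ for the $L^q$ norm with respect to the uniform probability measure on $\mathcal X$. The positive constants $c$ and $C$ depend only on $d$ and may change from line to line. The approximation power of a class is measured by

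$$E_q(\Sigma):=\sup_{f\text{ 1-Lipschitz}}\ \inf_{S\in\Sigma}\|f-S\|_q,\qquad q\in\{2,\infty\}.$$

**Definition 1** ***Arrangements and Movable Families***

*An **arrangement** is a finite set $t$ of hyperplanes meeting the interior of $\mathcal X$. Let $\Sigma_t$ be spanned by the affine functions and the functions $\mathrm{ReLU}(\ell)$, where $\ell$ is affine and $\{\ell=0\}\in t$. For a family $\mathcal T$ of arrangements, put $\Sigma_{\mathcal T}:=\bigcup_{t\in\mathcal T}\Sigma_t$.*

*We call $\mathcal T$ **movable** if, for each $t\in\mathcal T$, there are $t_1,t_2,\ldots\in\mathcal T$ such that every $H\in t$ is a limit of hyperplanes $H_k\in t_k$ with $H_k\ne H$.*

These classes are the multivariate version of equation (3) of Winckelman and Foucart, whose univariate example is movable. More generally, a family is movable if each hyperplane ranges independently over a connected set with more than one element.

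**Theorem 2** ***Main Result: Lower Bounds for Every Design***

*Let $\varepsilon>0$ be sufficiently small in terms of $d$. Let $\mathcal T$ be any family of arrangements, and suppose that $\Sigma_{\mathcal T}$ has $\eta<\infty$ with respect to $x_1,\dots,x_m\in\mathcal X$. Put $L:=\eta\log(1/\varepsilon)$.*

*(a) If $E_2(\Sigma_{\mathcal T})\le\varepsilon$ and $\mathcal T$ is movable, then $m\ge L^{-C}\varepsilon^{-d^2}$.*

*(b) If $E_2(\Sigma_{\mathcal T})\le\varepsilon$, then $m\ge L^{-C}\varepsilon^{-2d^2/(d+1)}$.*

*(c) If $E_\infty(\Sigma_{\mathcal T})\le\varepsilon$, then $m\ge L^{-C}\varepsilon^{-(2d-1)}$.*

Since $E_2\le E_\infty$, part (a) also covers uniform approximation. No bound on the width or the weights is assumed. Confining the outer weights and the affine part to a neighborhood of zero does not help: by scaling, this leaves $\eta$ unchanged, and it cannot decrease $E_q$.

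**Theorem 3** ***Examples with $\eta\le2$***

*For all sufficiently small $\varepsilon$, there are a family $\mathcal T$ and $m\le\varepsilon^{-\alpha}\log^C(1/\varepsilon)$ sites with $\eta\le2$ and $E_q(\Sigma_{\mathcal T})\le\varepsilon$ in each of the following cases.*

*(a) $\mathcal T$ is movable, and $(q,\alpha)=(2,d^2)$ or $(\infty,d^2+d/2)$.*

*(b) $\mathcal T$ consists of one arrangement, and $(q,\alpha)=(2,2d)$ or $(\infty,3d)$.*

## 4 Accurate Networks Have Well-Separated Hyperplanes

Write $x=(x',x_d)$. For $\omega=(a,b)\in\mathbb R^{d-1}\times\mathbb R$, put $\ell_\omega(x):=x_d-a\cdot x'-b$. Let $P(t)$ be the set of $\omega$ with $\{\ell_\omega=0\}\in t$.

If $y$ is uniform on a cube of side $\kappa\le1$ inside $[-1,1]^{d-1}$, and $\omega\ne0$, then

$$\mathbb P\big(|a\cdot y+b|\le s\big)\le\frac{4ds}{\kappa|\omega|}.\tag{2}$$

Indeed, either $|a|\ge|\omega|/(2d)$, or $|a\cdot y+b|\ge|\omega|/2$ for every $y$.

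A bounded network can have enormous weights that cancel. The next lemma, proved in Appendix A, shows that smooth averages of its weights are nonetheless controlled.

**Lemma 4** ***Weights are Polynomially Bounded in a Weak Sense***

*Let $S=S_0+\sum_{\omega\in P}c_\omega\mathrm{ReLU}(\ell_\omega)$, where $\#P\le n$ and $S_0$ is continuous and affine in $x_d$ for each $x'$. Let $\varphi\in C^2(\mathbb R^d)$ be supported in $\Omega:=\{|a|\le2,\ |b|\le1/4\}$. Suppose that its derivatives of order at most two are bounded by $A$ within distance $\sigma\le1/100$ of $P$. Then*

$$\Big|\sum_{\omega\in P}c_\omega\varphi(\omega)\Big|\le Cn^9\sigma^{-2}A\|S\|_1.$$

We call a quantity *negligible* if it is $O(N^{-k})$ for every $k$. We use the bump $\chi(z):=e^{-1/(1-z^2)}\mathbf 1_{|z|<1}$. It belongs to the Gevrey class of order two, so the Fourier transforms of $\chi$ and $\chi^2$, and each of their derivatives, are $O(e^{-c|\xi|^{1/2}})$.

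**Proposition 5** ***One Target Forces $N^d$ Separated Hyperplanes***

*For each large $N$, there is a 1-Lipschitz $f$ with the following property. If $\#t\le N^{d^2+1}$ and some $S\in\Sigma_t$ satisfies $\|f-S\|_2\le1/(N\log^4N)$, then $P(t)\cap[-1/d,1/d]^d$ contains a $1/N$-separated set of at least $cN^d$ points.*

**Proof 5** Put $M:=N\log^3N$, $\rho:=1/(32d)$, and

$$W(x'):=\prod_{i<d}\chi(x_i/\rho),\qquad U(z):=M^{-2}\cos(Mz)\chi(Nz).$$

For $\omega$ in the grid $\mathcal G:=(10/N)\mathbb Z^d\cap[-\rho,\rho]^d$, define $\psi_\omega(x):=W(x')U''(\ell_\omega(x))$. This function is supported where $|x|\le1/(8d)$ and $|\ell_\omega|\le1/N$. It annihilates affine functions, its gradient is at most $CM$, and $\int\psi_\omega^2\asymp1/N$.

Whenever $|u|\le2$ and $|v|\ge1/N$, the integral

$$\int_{\mathbb R}(1+|\xi|)^4\,|\widehat U(\xi u)|\,|\widehat W(\xi v)|\,d\xi\tag{3}$$

is negligible. To see this, note that $|\widehat W(\xi v)|\le Ce^{-c|\xi/N|^{1/2}}$. Where $|\xi u|\le M/2$, the factor $\widehat U(\xi u)$ is $O(e^{-c\log^{3/2}N})$. Elsewhere $|\xi|\ge M/4$, and the decay of $\widehat W$ suffices. The same argument applies to derivatives of $\widehat U$ and $\widehat W$, and with $W^2$ in place of $W$.

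*The target.* For distinct grid points, Fourier inversion gives

$$\int\psi_\omega\psi_{\tilde\omega}=\frac1{2\pi}\int\xi^4\,\widehat U(\xi)^2\,\widehat{W^2}(\xi(\tilde a-a))\,e^{i\xi(b-\tilde b)}\,d\xi.$$

This is negligible if $a\ne\tilde a$, and the supports are disjoint if $a=\tilde a$. Hence, every $g\in L^2(\mathcal X)$ satisfies

$$\sum_{\omega\in\mathcal G}\Big|\int g\psi_\omega\Big|^2\le\frac CN\|g\|_2^2.\tag{4}$$

Each point lies in the supports of at most $CN^{d-1}$ of the $\psi_\omega$. Apply Hoeffding's inequality to the gradient of a randomly signed sum, with a union bound over a grid of mesh $N^{-d-2}$. This yields signs for which

$$f:=\kappa\sum_{\omega\in\mathcal G}\pm\psi_\omega,\qquad\kappa:=\frac c{M\sqrt{N^{d-1}\log N}},$$

is 1-Lipschitz. By near-orthogonality, $|\int f\psi_\omega|\ge c\kappa/N$ for every $\omega\in\mathcal G$.

*Vacant grid points.* Call $\omega=(a,b)\in\mathcal G$ vacant if $P(t)$ has no point within distance $4/N$ of it. We claim that $\int S\psi_\omega$ is then negligible. For $\theta\ne0$, define $\Phi(\theta,\tau):=\int\psi_\omega(x)\mathrm{ReLU}(\theta\cdot x-\tau)\,dx$. Two integrations by parts in $x_d$ give

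$$\Phi(\theta,\tau)=\frac{\theta_d^2}{2\pi}\int\widehat U(\xi\theta_d)\,\widehat W(\xi(\theta'+\theta_da))\,e^{i\xi(\tau-\theta_db)}\,d\xi.$$

By (3), $\Phi$ and its first two derivatives are negligible when $|\theta|\le2$ and $|\theta'+\theta_da|\ge1/N$. Also, $\Phi$ vanishes when the hyperplane misses the support of $\psi_\omega$.

Take a smooth partition of unity $\zeta_1,\dots,\zeta_d$ on $\mathbb R^d\setminus\{0\}$, even and homogeneous of degree zero, with $\zeta_i$ supported where $|\theta_i|\ge|\theta|/2$. It splits $\int S\psi_\omega$ into $d$ sums over the neurons. In the $i$-th sum, normalize the neurons by $\theta_i=1$. Apply Lemma 4 with $x_i$ in the role of $x_d$, with $\varphi=\zeta_i\Phi$, and with $\sigma=1/N$. The support condition holds because $(2d-1)/(8d)\le1/4$.

If $i\ne d$, then $|\theta'+\theta_da|\ge1-2\rho$ on the support of $\varphi$, so $A$ is negligible. If $i=d$, consider a point $\tilde\omega$ within $1/N$ of $P(t)$. It satisfies $|\tilde\omega-\omega|\ge3/N$. Either $|\tilde a-a|\ge1/N$, or its hyperplane misses the support of $\psi_\omega$. Again, $A$ is negligible. Since $\|S\|_1\le C$ and $\#t$ is polynomial in $N$, the claim follows.

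If half of $\mathcal G$ were vacant, (4) with $g=f-S$ would give

$$\|f-S\|_2^2\ge cN^{d-1}\kappa^2\ge\frac c{N^2\log^7N},$$

which contradicts the hypothesis for large $N$. So half of $\mathcal G$ is not vacant. Select one nearby point of $P(t)$ for each of these grid points. ■

## 5 Peaks Between the Data Sites

Let $P\subset[-1/d,1/d]^d$ be $1/N$-separated, with $\#P\ge\delta N^d$ and $0<\delta\le1$. Let $w\ge1/N$ be the reciprocal of an integer. Partition the slope domain $[-1/2,1/2]^{d-1}$ into $w^{1-d}$ cubes of side $w$, and put

$$s:=c_0N^{-d}w^{1-d},\qquad r:=C_0s/\delta.$$

Here $c_0$ is small and $C_0$ is large, both depending only on $d$.

A *group* consists of $d+2$ points of $P$ whose slopes lie in one cube. We call a cube *good at $p\in\mathcal X$* if it has a group with weights $\gamma_\omega$ such that

$$|\ell_\omega(p)|\le r,\quad\sum|\gamma_\omega|=1,\quad\sum\gamma_\omega\ell_\omega\equiv0,\quad\sum\gamma_\omega\mathrm{ReLU}(\ell_\omega(p))\ge\frac s{8(d+2)}.\tag{5}$$

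The last two conditions force the numbers $\ell_\omega(p)$ to include both a positive and a negative value.

**Lemma 6** ***Many Points See Many Good Cubes***

*Assume $r\le1$. For every $p'$ in a subset of $[-1/2,1/2]^{d-1}$ of measure at least $3/4$, the following holds. The set of $p_d\in[-1,1]$ for which at least $c\delta w^{1-d}$ cubes are good at $(p',p_d)$ has measure at least $c\delta$.*

**Proof 6** Choose $p'$ uniformly, and assign to $\omega$ the height $z_\omega:=a\cdot p'+b\in[-1,1]$. Call $\omega$ crowded if another point with slope in the same cube has height within $s$ of $z_\omega$. Since $s\le w$, that point must lie within $dw$ of $\omega$. By (2) and separation, the probability that $\omega$ is crowded is at most

$$\sum_{\substack{\tilde\omega\in P\\0<|\tilde\omega-\omega|\le dw}}\frac{4ds}{|\tilde\omega-\omega|}\le CsN^dw^{d-1}=Cc_0\le\frac18.$$

This step uses $d\ge2$. By Markov's inequality, with probability at least $3/4$, half of $P$ is uncrowded. Fix such a $p'$.

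In each cube, sort the uncrowded points by height and cut them into consecutive groups. Discard the remainder, as well as any group whose heights span more than $r$. Each cube loses at most $1+2/r\le3/r$ groups. For large $C_0$, the number of surviving groups is at least

$$\frac{\delta N^d}{2(d+2)}-\frac{3w^{1-d}}r\ge c\delta N^d.$$

Any $d+2$ affine functions are linearly dependent, so each group has weights satisfying the second and third conditions in (5). The function $g(z):=\sum\gamma_\omega\mathrm{ReLU}(z-z_\omega)$ is 1-Lipschitz and vanishes outside the span of the group's heights. Some weight has $|\gamma_\omega|\ge1/(d+2)$, and

$$g(z_\omega+s)-2g(z_\omega)+g(z_\omega-s)=\gamma_\omega s.$$

Thus $|g|\ge s/(4(d+2))$ somewhere. After possibly negating the weights, (5) therefore holds on an interval of values $p_d$ of length $cs$.

Within one cube, these intervals are disjoint. Hence the number of good cubes has integral at least $c\delta N^ds\ge c\delta w^{1-d}$ with respect to $p_d$. That number never exceeds $w^{1-d}$, which gives the result. ■

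Now fix $p$, and fix one group satisfying (5) in each good cube. Call a group *inactive at $x$* if its values $\ell_\omega(x)$ are all positive or all negative, and *active* otherwise.

**Lemma 7** ***Few Groups are Active Away from $p$***

*Let $R:=|x-p|>0$. At most $Cw^{1-d}(w+r/R)$ groups are active at $x$, and their members satisfy $|\ell_\omega(x)|\le C(r+wR)$.*

**Proof 7** Put $v:=x-p$, and let $\bar a$ be the center of the group's cube. Each $\ell_\omega(x)$ is within $r+dwR$ of $v_d-\bar a\cdot v'$. An active group must therefore satisfy

$$|v_d-\bar a\cdot v'|\le r+dwR,$$

which proves the second assertion.

The first is trivial if $r+dwR\ge R/2$. Otherwise, the displayed inequality forces $|v_i|\ge R/d$ for some $i<d$. Each of the $w^{2-d}$ rows of cubes in direction $i$ then contains at most $1+2d(r+dwR)/(wR)$ active groups. ■

**Proof 2** Let $N$ be the largest integer with $N\log^4N\le1/(2\varepsilon)$. We may assume that $m\le\varepsilon^{-d^2}$ and that $\eta$ is at most a small fixed power of $N$. Otherwise, all three conclusions are trivial for large $C$. The assumption on $\eta$ ensures that $w\ge1/N$ and $r\le1$ for every choice below. When we prescribe $w$, we round it down to the reciprocal of an integer.

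Since $\eta<\infty$, sampling is injective on each vector space $\Sigma_t$. Its dimension is $\#t+d+1$, so $\#t\le m$. Proposition 5 now provides $t\in\mathcal T$ and a separated set $P\subset P(t)$ with at least $cN^d$ points.

In each part, we show that the points $p$ supplied by Lemma 6 lie within some distance $h$ of a site, for $p'$ in a set of measure at least $1/4$. Comparing volumes then gives

$$m(2h)^d\ge c\delta.\tag{6}$$

Below, $c_1$ is a sufficiently small constant and $C_1$ is a sufficiently large one. We write $R=|x-p|$.

*Part (a).* For $\omega\in P$, movability provides $\omega_k\in P(t_k)\setminus\{\omega\}$ converging to $\omega$. Pass to a subsequence along which every $(\omega_k-\omega)/|\omega_k-\omega|$ converges to a unit vector $u_\omega$. Then

$$\frac{\mathrm{ReLU}(\ell_\omega)-\mathrm{ReLU}(\ell_{\omega_k})}{|\omega_k-\omega|}$$

converges at every point of $\mathcal X$ to a function $D_\omega$ bounded by $d$. This limit equals $u_\omega\cdot(x',1)$ where $\ell_\omega>0$, and it vanishes where $\ell_\omega<0$. Linear combinations of these quotients lie in $\Sigma_t-\Sigma_{t_k}$. Consequently,

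$$|F(p)|\le\eta\max_i|F(x_i)|\qquad\text{for all }p\in\mathcal X,\ F\in\mathrm{Span}\{D_\omega\}.\tag{7}$$

Put $\sigma:=c_1/\eta$. By the pigeonhole principle, we may shrink $P$ so that every $u_\omega$ is within $\sigma$ of one unit vector $u$, while keeping $\delta=c\sigma^d$. Take $w:=\sigma\delta$. By (2), the inequality $|u\cdot(p',1)|\ge1/(8d)$ holds on a set of measure at least $1/2$. We intersect this set with the one in Lemma 6.

For a resulting point $p$, there are $J\ge c\delta w^{1-d}$ good cubes. Choose $\omega^+$ and $\omega^-$ in each of their groups with $\ell_{\omega^+}(p)>0>\ell_{\omega^-}(p)$, and set

$$F:=\frac1J\sum_{\text{good cubes}}(D_{\omega^+}-D_{\omega^-}).$$

Then $|F(p)|\ge1/(8d)-d\sigma\ge1/(16d)$. An inactive group contributes at most $2d\sigma$ to the sum, so Lemma 7 gives

$$|F(x)|\le2d\sigma+\frac C\delta\Big(w+\frac rR\Big).$$

For $R\ge h:=r/(\sigma\delta)$, this is at most $C\sigma<1/(16d\eta)$. By (7), some site lies within $h$ of $p$. Since $h\le L^CN^{-d}$ and $\delta\ge L^{-C}$, (6) gives $m\ge L^{-C}N^{d^2}$.

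*Part (b).* Now take $\delta=c$, so that $r\le Cs$. For $p$ supplied by Lemma 6, set

$$F:=w^{d-1}\sum_{\text{good cubes}}\ \sum_\omega\gamma_\omega\mathrm{ReLU}(\ell_\omega)\in\Sigma_t.$$

By (5), $F(p)\ge cs$, and a group that is inactive at $x$ contributes zero near $x$. Lemma 7 therefore gives

$$|F(x)|\le C\Big(w^2R+\frac{r^2}R\Big),\qquad|\nabla F(x)|\le C\Big(w+\frac rR\Big),\tag{8}$$

the latter almost everywhere.

Take $w:=(c_1N^{-d}/\eta)^{1/(d+1)}$ and $h:=C_1\eta s$. Then $w^2\le Cc_1s/\eta$, so $|F(x)|<F(p)/\eta$ whenever $R\ge h$. Some site must lie within $h$ of $p$. Since $h\le L^CN^{-2d/(d+1)}$, (6) proves (b).

*Part (c).* We use the same construction with a larger $w$, and let the class itself cancel the tail of $F$. Multiply $F$ by a $(w/r)$-Lipschitz cutoff, with values in $[0,1]$, that vanishes for $R\le r/w$ and equals one for $R\ge2r/w$. By (8), the product $G$ is $Cw$-Lipschitz, and

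$$G(p)=0,\qquad|F(x)-G(x)|\le C(wr+r^2/R).$$

The class is invariant under scaling, so some $Z\in\Sigma_{\mathcal T}$ has $\|G-Z\|_\infty\le Cw\varepsilon\le Cw/N$. Thus

$$(F-Z)(p)\ge cs-\frac{Cw}N,\qquad|(F-Z)(x)|\le C\Big(\frac wN+ws+\frac{s^2}R\Big).$$

Take $w:=(c_1N^{1-d}/\eta)^{1/d}$ and $h:=C_1\eta s$. Then $w/N\le Cc_1s/\eta$ and $w\le c_1/\eta$. The definition of $\eta$, applied to $F$ and $Z$, again forces a site within $h$ of $p$. This time $h\le L^CN^{-(2d-1)/d}$, and (6) proves (c). ■

## 6 Designs with Small $\eta$

For positive integers $N$ and $M$, let $t(N,M)$ consist of the hyperplanes $a\cdot x=b$ with

$$a\in N^{-1}\mathbb Z^d,\quad\sum_i|a_i|=1,\quad a_i\ne0\ \text{for all }i,\quad b\in M^{-1}\mathbb Z,\quad|b|<1.$$

In this section, $a$ has $d$ coordinates. The arrangement has at most $CN^{d-1}M$ members and is invariant under coordinate reflections. The next two results are proved in Appendix B.

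**Proposition 8** ***Approximation Power of the Lattice***

*For large $K$, put $N:=\lceil K\log^3K\rceil$ and $M:=N\lceil\sqrt K\rceil$. Then $E_2(\Sigma_{t(N,N)})$ and $E_\infty(\Sigma_{t(N,M)})$ are at most $CK^{-1}\log^dK$.*

**Proposition 9** ***Making $n$ Hyperplanes Movable Takes $O(n^d)$ Sites***

*If $\#t=n\ge1$ and $E_q(\Sigma_t)\le\varepsilon$, then there are a movable family $\mathcal T$ and $m\le Cn^d$ sites with $\eta\le2$ and $E_q(\Sigma_{\mathcal T})\le2\varepsilon$.*

When the lattice stays frozen, the square of its size suffices, up to logarithms, in every dimension.

**Proposition 10** ***The Frozen Lattice Needs Only $N^{2d}\log^CN$ Sites***

*For large $N$, there are $m\le N^{2d}\log^CN$ sites for which $\Sigma_{t(N,N)}$ has $\eta\le2$.*

**Proof 10** Let $F$ be an affine function plus $\sum c_\omega\mathrm{ReLU}(a\cdot x-b)$, with one term $\omega=(a,b)$ per hyperplane, and suppose $\|F\|_\infty=1$. We first bound exponential sums of the weights, and then use them to bound the error of interpolating $F$.

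Let $\mathcal P$ be the set of parameters with all $a_i>0$. Every hyperplane can be brought into $\mathcal P$ by coordinate reflections. Call $1-|b|$ the *depth* of $\omega$; it is at least $1/N$.

Let $\|h\|_{\mathcal A}$ be the infimum of the total variations of measures $\mu$ with $h(\omega)=\int e^{i\theta\cdot\omega}d\mu(\theta)$ on $\mathcal P$. This norm is submultiplicative. A fixed smooth compactly supported function, composed with any affine map, has norm at most $C$.

Choose a partition of unity $\sum_D\beta_D(b)=1$ on $|b|\le1-1/N$, indexed by dyadic $D\in(1/(2N),1/2]$. We take $\beta_D$ supported at depths in $[D/2,2D]$ and built from at most two fixed Gevrey bumps rescaled by $D$. Thus $|\widehat\beta_D(s)|\le CDe^{-c|Ds|^{1/2}}$. Define

$$B:=\sup\ D\Big|\sum_{\omega\in\mathcal P}c_\omega\beta_D(b)e^{i\theta\cdot\omega}\Big|<\infty,$$

where the supremum runs over $D$, $\theta$, and all coordinate reflections of $F$. Summing over the partition shows that, for any $\Delta>0$,

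$$\Big|\sum_{\mathcal P}c_\omega h(\omega)\Big|\le\frac{CB}\Delta\|h\|_{\mathcal A}\quad\text{if $h$ vanishes at depths below }\Delta.\tag{9}$$

The indicator of a lattice point has norm at most one. Hence $\sum|c_\omega|\le CN^{d+1}B$, where the sum includes all the hyperplanes.

*Step 1: $B\le CN^2\log^{d+8}N$.* Put $\Lambda:=\log^4N$ and fix $D$. Up to a constant phase, a character on $\mathcal P$ has the form $e^{i(\xi\cdot a'+\zeta b)}$. By periodicity, we may assume

$$|\xi|\le\pi N,\qquad\Lambda N/D\le\zeta\le2\Lambda N/D.$$

Rescale each hyperplane with $\sum_ia_i\ne0$ so that $\sum_ia_i=1$. Its weight becomes $\tilde c_\omega$, with $|\tilde c_\omega|\le|c_\omega|$. Members of $\mathcal P$ are unchanged, and each of the others has some $a_i\le-1/N$.

Put $\kappa(z):=e^{i\zeta z}\beta_D(z)$. For $|y|\le D/2$, the points $(y,0)+z(1,\dots,1)$ with $z\in\operatorname{supp}\kappa$ lie in $\mathcal X$. Integrating $F$ against $\kappa''$ along this segment gives

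$$\Big|\sum\tilde c_\omega\,\kappa(b-a'\cdot y)\Big|\le C\zeta^2D.\tag{10}$$

Hyperplanes with $\sum_ia_i=0$ are parallel to the segment and do not contribute.

We average (10) to isolate $\mathcal P$. Let $\tau_0$ be the indicator of $[0,2]$ convolved with a normalized copy of $\chi(2N\,\cdot)$. With $a_d=1-\sum_{i<d}a_i$, write

$$\tau(a'):=\prod_{i\le d}\tau_0(a_i)=\int e^{iv\cdot a'}d\mu(v).$$

Since $|\widehat\tau_0(u)|\le C\min(1,1/|u|)e^{-c|u/N|^{1/2}}$, we can take $\mu$ with total variation at most $C\log^dN$ and negligible mass on $|v|>N\log^3N$.

Put $y_0:=-\xi/\zeta$ and $y_v:=y_0-v/\zeta$. Then $|y_v|\le D/2$ for $|v|\le N\log^3N$, and

$$\int\kappa(b-a'\cdot y_v)\,d\mu(v)=\frac1{2\pi}\int\widehat\beta_D(s)\,e^{i(\zeta+s)(b-a'\cdot y_0)}\,\tau\big((1+s/\zeta)a'\big)\,ds.$$

For $|s|\le\zeta/(4N)$, the last factor is one on $\mathcal P$ and zero on the other hyperplanes. The remaining $s$ satisfy $|Ds|\ge\Lambda/4$ and contribute negligibly. Our bound on $\sum|c_\omega|$ absorbs the negligible errors, leaving

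$$\Big|\sum_{\mathcal P}c_\omega e^{i(\xi\cdot a'+\zeta b)}\beta_D(b-a'\cdot y_0)\Big|\le C\zeta^2D\log^dN+\frac BN.$$

It remains to remove the shift in $\beta_D$. We have $|y_0|\le\pi D/\Lambda$, and

$$\beta_D(b)-\beta_D(b-a'\cdot y_0)=(a'\cdot y_0)\int_0^1\beta_D'(b-u\,a'\cdot y_0)\,du.$$

This function has $\mathcal A$-norm at most $C/\Lambda$ and vanishes at depths below $D/4$. By (9), removing the shift costs at most $CB/(\Lambda D)$. Multiplying by $D$ and taking the supremum gives

$$B\le C\Lambda^2N^2\log^dN+(1/N+C/\Lambda)B,$$

which completes Step 1 for large $N$.

*Step 2: interpolation.* Put $r:=N^{-2}\log^{-d-10}N$. Divide $[-1,1]$ into $O(r^{-1}\log N)$ intervals so that any interval containing $z$ has length at most $r(1-|z|+1/N)$. The sites are the vertices of the product mesh, and their number is as claimed.

Fix $p\in\mathcal X$ and put $\vartheta_i:=1-|p_i|+1/N$. Write $p=\sum_v\lambda_vv$ as a convex combination of the vertices of its mesh box, so that $|v_i-p_i|\le r\vartheta_i$. Then

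$$F(p)-\sum_v\lambda_vF(v)=\sum_\omega c_\omega h(\omega),\qquad h(\omega):=\mathrm{ReLU}(a\cdot p-b)-\sum_v\lambda_v\mathrm{ReLU}(a\cdot v-b).$$

By reflection, it suffices to estimate the sum over $\mathcal P$. There, $a\cdot\vartheta\in[1/N,2]$. Split $h$ into $O(\log N)$ dyadic pieces $h_\Delta:=\beta(a\cdot\vartheta/\Delta)h$, using a fixed bump $\beta$ supported in $[1/2,2]$.

If $h_\Delta(\omega)\ne0$, then $|b-a\cdot p|\le2r\Delta$. The depth is therefore at least $a\cdot\vartheta-1/N-2r\Delta$. It is also at least $1/N$, and averaging these two bounds shows that it is at least $\Delta/8$.

The identity $|z|=\pi^{-1}\int(1-\cos\nu z)\nu^{-2}d\nu$ gives

$$h_\Delta=\frac1{2\pi}\int e^{i\nu(a\cdot p-b)}\Big[\beta(a\cdot\vartheta/\Delta)\sum_v\lambda_v\big(e^{i\nu a\cdot(v-p)}-1\big)\Big]\frac{d\nu}{\nu^2}.$$

The bracket has $\mathcal A$-norm at most $C$. It also has norm at most $C(\nu r\Delta)^2$. To check this, use Taylor's formula with integral remainder, whose linear term cancels. In the variables $a_i\vartheta_i/\Delta\in[0,2]$, the function $\beta(a\cdot\vartheta/\Delta)(a\cdot(v-p))^2$ is $(r\Delta)^2$ times a fixed bump times a quadratic polynomial with bounded coefficients.

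Integrating the smaller of the two bounds yields $\|h_\Delta\|_{\mathcal A}\le Cr\Delta$. By (9) and Step 1,

$$\Big|F(p)-\sum_v\lambda_vF(v)\Big|\le CBr\log N\le\frac12.$$

Choosing $p$ with $|F(p)|=1$ shows that $|F|\ge1/2$ at some site. ■

**Proof 3** Take $K:=\varepsilon^{-1}\log^{d+1}(1/\varepsilon)$ in Proposition 8. Up to logarithms, $N$ is $\varepsilon^{-1}$ and $M$ is $\varepsilon^{-3/2}$. Part (a) follows from Proposition 9 with $n\le CN^d$ or $n\le CN^{d-1}M$. Part (b) follows from Proposition 10 applied to $t(N,N)$ or to $t(M,M)\supset t(N,M)$. ■

## 7 Future Work

Only one of the four exponents in the introduction is determined exactly. The other three are known up to their order of growth, or up to lower-order terms. We have also made no attempt to optimize the power of $\eta$ in Theorem 2.

**Question:** *For $d\ge3$, is $2d$ the best exponent for frozen hyperplanes under mean-square approximation?*

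Our proofs use the freedom to vary outer weights independently, and the fact that each neuron bends along an entire hyperplane. They do not cover deeper networks or networks with tied outer weights.

## 8 Conclusion

For shallow ReLU networks with free outer weights, the certificate (1) has a polynomial cost in every dimension $d\ge2$. When $\eta$ is bounded, no choice of hyperplanes and sites matches grid interpolation on Lipschitz functions. If all hyperplanes can move, the required number of sites is at least the $d$-th power of what the grid uses, up to logarithms. An efficient multivariate counterpart of the univariate construction must therefore leave this class of models.

## Appendix A. Supplementary Proof on Weights

**Proof 4** Fix $d$ small cubes in $[-1/(16d),1/(16d)]^{d-1}$ such that, for any choice of a point $y_k$ in each, the matrix with rows $(y_k,1)$ has inverse bounded by $C$. Put $\pi_k\omega:=a\cdot y_k+b$. By (2), a union bound, and Markov's inequality, we can choose the $y_k$ so that

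$$|\pi_k(\omega-\tilde\omega)|\ge cn^{-2}|\omega-\tilde\omega|\quad(\omega,\tilde\omega\in P),\qquad\int_{-1}^1|S(y_k,z)|\,dz\le C\|S\|_1.$$

For $\kappa\in C_c^2(-1,1)$, integration by parts gives

$$\Big|\sum_Pc_\omega\kappa(\pi_k\omega)\Big|=\Big|\int S(y_k,z)\kappa''(z)\,dz\Big|\le C\|\kappa''\|_\infty\|S\|_1.$$

*One cluster.* Suppose that $G\subset P$ has diameter at most $ns\le\sigma$, is at distance at least $s$ from $P\setminus G$, and lies within $\sigma$ of $\Omega$. Fix $\omega_G\in G$. Then $\pi_kG\subset[-1/2,1/2]$. There is a smooth cutoff $\beta$ that equals one on $\pi_kG$, is supported within $cs/n^2$ of that set, and vanishes on $\pi_k(P\setminus G)$. We can arrange that its $j$-th derivative is at most $C(n^2/s)^j$ for $j\le2$.

Use $\kappa=\beta$ and $\kappa=(z-\pi_k\omega_G)\beta$ for each $k$. Since the $\pi_k$ form a well-conditioned basis, every affine function $p$ on $\mathbb R^d$ satisfies

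$$\Big|\sum_Gc_\omega p(\omega)\Big|\le Cn^5\Big(\frac{|p(\omega_G)|}{s^2}+\frac{|\nabla p|}s\Big)\|S\|_1.\tag{11}$$

*Merging clusters.* For $0<s\le\sigma/n$, join points of $P$ at distance less than $s$. Each connected component $G$ has diameter at most $ns$ and is at distance at least $s$ from the rest. Choose a base point $\omega_G$ depending only on $G$, and let $p_G$ be the first-order Taylor polynomial of $\varphi$ there. Define

$$I(s):=\sum_G\sum_{\omega\in G}c_\omega p_G(\omega).$$

For small $s$, this is the sum that we wish to bound. The function $I$ is piecewise constant, with at most $n$ jumps.

At a jump $s<\sigma/n$, each component $G$ becomes part of a component $G'$ of diameter at most $ns$. Taylor's theorem gives

$$|(p_G-p_{G'})(\omega_G)|\le CA(ns)^2,\qquad|\nabla(p_G-p_{G'})|\le CAns.$$

This difference is zero unless one of the base points lies in $\Omega$, in which case (11) applies. The jumps therefore total at most $Cn^9A\|S\|_1$. Finally, (11) applied to each nonzero $p_G$ gives $|I(\sigma/n)|\le Cn^8\sigma^{-2}A\|S\|_1$. ■

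## Appendix B. Supplementary Proofs on the Examples

**Proof 8** We estimate the error of $t(N,M)$ for any integer $M\ge N$. Let $f$ be 1-Lipschitz, with $f(0)=0$ after subtracting a constant.

*Reduction to one orthant.* Let $V$ be the inverse Fourier transform of $\prod_i\chi(4\xi_i)$. It is positive on $\mathcal X$, and $|V|+|\nabla V|\le Ce^{-c|x|^{1/2}}$. Extend $f/V$ to a $C$-Lipschitz function supported in $[-2,2]^d$. Then extend it so that translation by $2\pi$ in any coordinate changes its sign.

Smoothing at scale $1/K$ gives a trigonometric polynomial $T$ with frequencies in $(\mathbb Z+\frac12)^d\cap[-K,K]^d$ such that

$$\|f-VT\|_\infty\le C/K,\qquad|T|+|\nabla T|\le C.$$

Split $T$ according to the orthants containing its frequencies. By the Dirichlet kernel estimate, each part and its gradient are bounded by $CA$, where $A:=\log^dK$. By symmetry, it suffices to approximate $h:=VT_+$, where $T_+$ is the part in the positive orthant. The spectrum of $h$ lies in $[1/4,K+1]^d$. We use complex weights and take real parts at the end.

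*Discretizing the directions.* Write $x=(y,0)+z(1,\dots,1)$, so that $|y|\le2$ on $\mathcal X$. Fourier inversion in $z$ gives $h=\int e^{i\nu z}g_\nu(y)\,d\nu$, with $\nu\in[d/4,d(K+1)]$. Since $|\partial_zh|\le CAe^{-c|x|^{1/2}}$, integration by parts and Plancherel's theorem give

$$|g_\nu(y)|\le\frac{CA}\nu e^{-c|y|^{1/2}},\qquad\int\nu^2|g_\nu(y)|^2\,d\nu\le CA^2e^{-c|y|^{1/2}}.\tag{12}$$

Define $G_\nu(y):=\sum_{k\in\mathbb Z^{d-1}}g_\nu(y+2\pi Nk/\nu)$. Its period is at least $c\log^3K$. Thus $|G_\nu|\le CA/\nu$ everywhere, and $G_\nu-g_\nu$ is negligible on $|y|\le2$. Poisson summation yields

$$e^{i\nu z}G_\nu(y)=\sum_ap_{\nu,a}e^{i\nu a\cdot x},$$

where $a\in N^{-1}\mathbb Z^d$, $\sum_ia_i=1$, and $p_{\nu,a}$ is proportional to $\widehat h(\nu a)$. In particular, only directions with all $a_i>0$ occur.

*Discretizing the offsets.* The piecewise linear interpolant of $u\mapsto e^{i\nu u}$ on $M^{-1}\mathbb Z$ is $\sum_{j\in\mathbb Z}s_j(\nu)e^{i\nu_ju}$, where

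$$\nu_j:=\nu+2\pi jM,\qquad s_j(\nu):=\frac{\sin^2(\nu/2M)}{(\nu/2M+\pi j)^2},\qquad|s_j(\nu)-\mathbf 1_{j=0}|\le\frac{C\nu^2}{M^2(1+j^2)}.$$

Replace each $e^{i\nu a\cdot x}$ by this interpolant at $u=a\cdot x$, and integrate over $\nu$. The result belongs to $\Sigma_{t(N,M)}$. Apart from a negligible term, its error is $\sum_je_j$, where

$$e_j:=\int\big(s_j(\nu)-\mathbf 1_{j=0}\big)e^{i\nu_jz}G_\nu(\nu_jy/\nu)\,d\nu.$$

The bound on $G_\nu$ gives $\|e_j\|_\infty\le CAK^2/(M^2(1+j^2))$. This proves the uniform assertion, since there $M\ge K^{3/2}$.

For the mean-square assertion, we use

$$\int_{|y|\le2}|G_\nu(\nu_jy/\nu)|^2\,dy\le C\int_{\text{period cell}}|G_\nu|^2\le C\int|g_\nu(y)|^2(1+|y|)^d\,dy.$$

The first inequality holds for $j=0$ because a period cell contains $\{|y|\le2\}$. For $j\ne0$, it holds because the rescaled function has period $2\pi N/|\nu_j|\le2$. The second inequality is Cauchy–Schwarz. Plancherel's theorem in $z$, together with (12), now gives $\|e_j\|_2\le CAK/(M^2(1+j^2))$. Summing over $j$ with $M=N$ finishes the proof. ■

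**Proof 9** The 1-Lipschitz functions vanishing at zero form a compact set. We may therefore perturb $t$ into general position while keeping $E_q\le2\varepsilon$. By this we mean that any of its hyperplanes and the facets of $\mathcal X$ that share a point have independent normals.

The arrangement cuts $\mathcal X$ into convex cells, with at most $Cn^d$ pairs consisting of a cell and one of its vertices. Shrink each cell by the factor $4/5$ about an interior point, and use the vertices of the shrunken cells as sites. An affine function bounded by one at the sites of a cell is bounded by $3/2$ on that cell.

Write the hyperplanes as $\{\ell_j=0\}$. Let $\mathcal T$ consist of all arrangements $\{\{\ell_j'=0\}:j\le n\}$ with $\|\ell_j'-\ell_j\|_\infty<\gamma$. This family is movable and contains $t$. Take $\gamma$ small enough that no site changes sides. Below, $C_t$ may depend on $t$ and the sites, but not on $\gamma$.

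Suppose $|S-Z|\le1$ at the sites, and write

$$S-Z=A_0+\sum_j\big(c_j\mathrm{ReLU}(\ell_j')-\tilde c_j\mathrm{ReLU}(\tilde\ell_j)\big),\qquad\lambda_j:=c_j\ell_j'-\tilde c_j\tilde\ell_j,$$

with $A_0$ affine. For $J\subset\{1,\dots,n\}$, put $A_J:=A_0+\sum_{j\in J}\lambda_j$. If $J$ lists the $\ell_j$ that are positive inside a cell, then $S-Z=A_J$ at that cell's sites. Hence $|A_J|\le3/2$ on the cell, and $\|A_J\|_\infty\le C_t$. Comparing adjacent cells gives $\|\lambda_j\|_\infty\le C_t$.

At any $x\in\mathcal X$, we claim that the $j$-th summand is within $C_t\gamma$ of $\theta_j\lambda_j(x)$ for some $\theta_j\in[0,1]$. There are three cases.

- If $|\ell_j(x)|>\gamma$, equality holds with $\theta_j=\mathbf 1_{\ell_j(x)>0}$.
- If $c_j\tilde c_j\ge0$, equality holds for some $\theta_j$ because ReLU is nondecreasing and 1-Lipschitz.
- Otherwise, $\|\lambda_j\|_\infty\ge(|c_j|+|\tilde c_j|)(\|\ell_j\|_\infty-\gamma)$ bounds both weights by $C_t$. Since $|\ell_j(x)|\le\gamma$, we may take $\theta_j=0$.

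Thus $(S-Z)(x)$ is within $C_t\gamma$ of a convex combination of values $A_J(x)$, where each $J$ agrees with the sign of $\ell_j(x)$ whenever $|\ell_j(x)|>\gamma$.

Suppose $\eta>2$ for a sequence $\gamma\to0$. Then there are such pairs $S,Z$ and points $x$ with $|(S-Z)(x)|>2$. Passing to a subsequence, these points converge to some $x_*$. Eventually, each relevant $J$ agrees with the sign of $\ell_j(x_*)$ whenever that value is nonzero. By general position, it then describes a cell containing $x_*$. Consequently,

$$|(S-Z)(x)|\le\tfrac32+C_t(|x-x_*|+\gamma)\longrightarrow\tfrac32,$$

a contradiction. ■
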